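# Contextual Optimization with Gaussian Mixtures: A Short Proof of the Approximation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When side information and uncertain parameters are modeled jointly by a Gaussian mixture, errors in the fitted parameters carry over to the conditional expected loss. The main approximation theorem of Yoon, Dai, Hanasusanto, Ho, and Wang states that this effect is linear to first order. We give a short proof that never computes the conditional weights, means, or covariances. It differentiates the conditional expectation along a line segment and bounds the derivative by the second moments of a linear form and a quadratic form in a standard Gaussian vector. The resulting inequality has no remainder term and needs no upper bound on the covariance matrices. One coefficient in the original statement makes it false for sufficiently large covariances. We prove the corrected statement in full, and the statement as printed in exactly the range of constants where it is true.

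**Key words:** contextual stochastic optimization, Gaussian mixture models, sensitivity analysis

## 1. Introduction

A retailer may see a weather forecast before ordering stock, and an investor may see market indicators before choosing a portfolio. In both cases a covariate $\tilde s\in\mathbb R^Q$ is revealed before the decision, while the cost depends on a parameter $\tilde\xi\in\mathbb R^R$ that is revealed afterward. Having observed $\tilde s=s$, the decision maker would like to solve

$$
\min_{x\in\mathcal X}\ \mathbb E\big[\ell(x,\tilde\xi)\mid \tilde s=s\big].
$$

Yoon et al. (2025) approach this problem by fitting a Gaussian mixture (GM) to $(\tilde s,\tilde\xi)$ and conditioning the fitted model. Their Theorem 1, the central guarantee for the method, bounds the error in the objective by the errors in the mixture parameters.

Their proof starts from the formulas for the conditional mixture. It perturbs the conditional weights, means, and covariances one at a time, expands each Gaussian density to first order, and invokes a theorem of Koltchinskii and Lounici (2017) on sample covariance operators. In all, it uses five lemmas and three propositions.

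We perturb the joint density instead. Along a path of joint distributions, the derivative of a conditional expectation is the covariance of the loss with the score, that is, with the derivative of the log density. The normalizing constant therefore never needs to be estimated. If the component label is retained, the score is that of a single Gaussian. In Cholesky coordinates, conditioning on $s$ fixes $Q$ coordinates and leaves the other $R$ standard normal.

This paper makes three contributions.

1. **A short proof.** The argument uses the quotient rule, the Cauchy–Schwarz inequality, and the first four moments of a standard normal variable. It relies on no result of Yoon et al. and on no perturbation or concentration theorem.
2. **A stronger inequality.** Theorem 1 below is exactly linear in the three parameter errors, whatever their size. It does not involve the largest eigenvalue of the covariance matrices, and its explicit dependence on $R$ is of order $\sqrt R$ instead of $R^2$.
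3. **The exact range of the original bound.** A square root is missing from one coefficient of the original theorem. Theorem 2 proves the corrected version and determines precisely when the printed version holds.

### 1.1. Literature Review

**Contextual optimization and Gaussian mixtures:** Sadana et al. (2025) survey contextual optimization. The closest work to ours is Yoon et al. (2025), from which we take the problem, the assumptions, and the form of the bound. We know of no other proof of their theorem. For mixtures of regressions, Do et al. (2022) bound the total variation distance between conditional densities by a distance between parameters. Their bound is averaged over the covariate, whereas the covariate here is fixed.

**Sensitivity of posterior expectations:** The covariance formula for the derivative of a posterior expectation is classical. See Gustafson (1996) and Giordano et al. (2018, Theorem 1), who also give its history. Integrating a score along a path of unnormalized densities is the idea behind path sampling (Gelman and Meng 1998), and retaining the component label is the complete-data device of Dempster et al. (1977). Sprungk (2020) proves general local Lipschitz bounds for posteriors, with constants involving the reciprocal of the normalizing constant. Our treatment of the weights is an elementary normalization estimate of the same kind.

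**Distances between Gaussians:** Devroye et al. (2018) and Arbas et al. (2023) determine the total variation distance between two Gaussians up to constant factors. Bittel et al. (2024) obtain linear bounds for quantum Gaussian states by differentiating in the mean and covariance, a strategy close to ours. Our Cholesky coordinates are the Gaussian case of the triangular transformation of Rosenblatt (1952). None of these tools is new. Our contribution is to combine them so that the perturbation analysis of the conditional mixture becomes unnecessary.

### 1.2. Paper Structure and Notation

Section 2 describes the model, states the bound, and compares it with the original one. Section 3 concludes. Complete proofs are in Appendix A.

**Notation.** We write $[K]=\{1,\dots,K\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Gaussian law with mean $\mu$ and covariance $\Sigma$ is $\mathbb N(\mu,\Sigma)$, and $\mathcal N(\cdot\mid\mu,\Sigma)$ is its density. The dimensions $Q$ and $R$ are at least one.

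## 2. Contextual Optimization with an Estimated Mixture

### 2.1. The True and Estimated Models

The true and estimated distributions of $(\tilde s,\tilde\xi)\in\mathbb R^{Q+R}$ are

$$
\mathbb M=\sum_{k\in[K]}p^k\,\mathbb N(\mu^k,\Sigma^k),
\qquad
\hat{\mathbb M}=\sum_{k\in[K]}\hat p^k\,\mathbb N(\hat\mu^k,\hat\Sigma^k),
$$

with densities $f$ and $\hat f$. Fix a covariate $s\in\mathbb R^Q$. The two conditional objectives are

$$
J(x)=\frac{\int \ell(x,\xi)f(s,\xi)\,d\xi}{\int f(s,\xi)\,d\xi},
\qquad
\hat J(x)=\frac{\int \ell(x,\xi)\hat f(s,\xi)\,d\xi}{\int \hat f(s,\xi)\,d\xi}.
$$

### 2.2. Approximation Quality

We work under the assumptions of Yoon et al. (2025).

- **(A)** The loss is measurable in $\xi$ and satisfies $|\ell(x,\xi)|\le\bar\ell$.
- **(B)** For all $k$, we have $\|\mu^k\|,\|\hat\mu^k\|\le\gamma$ and $\alpha I\preceq\Sigma^k,\hat\Sigma^k\preceq\beta I$, where $0<\alpha\le\beta$.
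- **(C)** For all $k$, we have $p^k\ge\underline p>0$.

The estimated weights may vanish. The covariate enters the bound through

$$
r=\|s\|+\gamma,\qquad \theta=r^2/\alpha .
$$

**Theorem 1.** *Suppose that (A)–(C) hold and that $|p^k-\hat p^k|\le\epsilon_p$, $\|\mu^k-\hat\mu^k\|\le\epsilon_\mu$, and $\|\Sigma^k-\hat\Sigma^k\|\le\epsilon_\Sigma$ for every $k\in[K]$. Then*

$$
|J(x)-\hat J(x)|\le\bar\ell\left(\frac{2\epsilon_p}{\underline p}+A_\mu\epsilon_\mu+A_\Sigma\epsilon_\Sigma\right)
\qquad\forall x\in\mathcal X, \tag{1}
$$

*where*

$$
A_\mu=\sqrt{\frac{\max\{\theta,1\}}{\alpha}},
\qquad
A_\Sigma=\frac{\sqrt{(\theta+Q)^2+4\theta+2R}}{2\alpha}.
$$

**Remark 1.** As in Yoon et al. (2025, Remark 1), uniformity in $x$ gives a guarantee for decisions. Let $\varepsilon$ be the right-hand side of (1), and let $\hat x$ minimize $\hat J$. Then $J(\hat x)\le\hat J(\hat x)+\varepsilon\le\hat J(x)+\varepsilon\le J(x)+2\varepsilon$ for every $x\in\mathcal X$.

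### 2.3. Recovering the Original Bound

Put $\rho=\epsilon_p/\underline p$. Under the same hypotheses, Yoon et al. (2025, Theorem 1) assert that

$$
|J(x)-\hat J(x)|\le\bar\ell\Big(2\big(C_Q\|s\|^2+C_Q'\|s\|+C_Q''\big)+c_R\|s\|+c_R'\Big)
$$

for five specified coefficients. Substituting these coefficients and collecting powers of $r$ turns their assertion into

$$
|J(x)-\hat J(x)|\le\bar\ell\,\big(B(\nu)+(1+\rho)\,o(\epsilon_\mu+\epsilon_\Sigma)\big) \tag{2}
$$

with $\nu=\sqrt R/\alpha$, where

$$
B(\nu)=2\rho+(1+\rho)\left(\frac{2r}{\alpha}\epsilon_\mu+\frac{Q(\theta+1)}{\alpha}\epsilon_\Sigma\right)
+\nu\Big(1+\frac\beta\alpha\Big)\Big(\epsilon_\mu+\frac r\alpha\epsilon_\Sigma\Big)
+\frac{R^2\beta^2}{2\alpha^3}\epsilon_\Sigma .
$$

This value of $\nu$ comes from their Lemma 4, whose proof uses $\sqrt{\operatorname{tr}\Sigma^{-1}}\le\sqrt R\,\|\Sigma^{-1}\|$ for an $R\times R$ covariance matrix. That step fails for $\Sigma=\alpha I$ with $\alpha>1$. The valid bound is $\sqrt{R\,\|\Sigma^{-1}\|}$, which leads to the corrected value $\nu=\sqrt{R/\alpha}$. The slip affects the statement as well as the proof.

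**Example 1.** Take $K=Q=R=1$, $\gamma=1$, $s=0$, and $\alpha=\beta=100$. Let $\mathbb M=\mathbb N(0,100I)$, $\hat{\mathbb M}=\mathbb N((0,\epsilon),100I)$, and $\ell(x,\xi)=\operatorname{sign}\xi$. The true error is $\sqrt{2/\pi}\,\epsilon/10+o(\epsilon)$, with slope greater than $0.079$. The printed bound is $0.04\,\epsilon+o(\epsilon)$.

The next theorem settles (2) for every value of $\nu$.

**Theorem 2.** *Fix $K$, $Q$, $R$, $s$, and constants $\bar\ell>0$, $0<\alpha\le\beta$, $\gamma\ge0$, $0<\underline p\le1/K$, and $\nu\ge0$. Define*

$$
\Lambda=\frac{2r}{\alpha}+\nu\Big(1+\frac\beta\alpha\Big).
$$

*(a) If $\Lambda\ge\sqrt{2/(\pi\alpha)}$ or $\gamma=0$, then the hypotheses of Theorem 1 imply $|J(x)-\hat J(x)|\le\bar\ell\,B(\nu)$ for all $x\in\mathcal X$. That is, (2) holds without its remainder.*

*(b) Otherwise, (2) fails for a family of instances that satisfy these hypotheses with $\epsilon_p=\epsilon_\Sigma=0$ and $\epsilon_\mu\to0$.*

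For the corrected value $\nu=\sqrt{R/\alpha}$ we have $\Lambda\ge2/\sqrt\alpha$, so the corrected theorem always holds. For the printed value and $\gamma>0$, the theorem holds if and only if

$$
\sqrt{2\alpha/\pi}\le 2(\|s\|+\gamma)+\sqrt R\,(1+\beta/\alpha).
$$

In particular, it holds as printed whenever $\alpha\le2\pi R$.

## 3. Concluding Remarks

The stability of conditional expectations under a Gaussian mixture reduces to a second-moment calculation for a single Gaussian. This reduction recovers the approximation theorem of Yoon et al. (2025), with one necessary correction, and removes both its remainder term and its dependence on $\beta$. We have not examined their results on normalizing flows, Wasserstein radii, or multistage problems.

## Appendix A. Proofs of Section 2

**Proof of Theorem 1.** Fix $x$ and drop it from the notation. For $t\in[0,1]$, set

$$
\mu_t^k=(1-t)\mu^k+t\hat\mu^k,\qquad
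\Sigma_t^k=(1-t)\Sigma^k+t\hat\Sigma^k,\qquad
g_t(k,\xi)=p^k\,\mathcal N\big((s,\xi)\mid\mu_t^k,\Sigma_t^k\big).
$$

By convexity, $\|\mu_t^k\|\le\gamma$ and $\Sigma_t^k\succeq\alpha I$. Let $\mathbb E_t$ denote expectation under the probability law on $[K]\times\mathbb R^R$ with density proportional to $g_t$. Put $J_t=\mathbb E_t[\ell]$. Thus $J_0=J$, while $J_1$ uses the true weights and the estimated components.

*(i) The weights.* Let $\omega(k)=\hat p^k/p^k$, so that $|1-\omega|\le\epsilon_p/\underline p$. Since $\hat J=\mathbb E_1[\omega\ell]/\mathbb E_1[\omega]$, we have $\mathbb E_1[\omega(\ell-\hat J)]=0$. Hence

$$
|J_1-\hat J|=\big|\mathbb E_1[(1-\omega)(\ell-\hat J)]\big|\le2\bar\ell\,\epsilon_p/\underline p. \tag{3}
$$

*(ii) The score.* Fix $t$ and $k$, and write $\Sigma_t^k=LL^\top$ with $L$ lower triangular. Subscripts 1 and 2 on vectors and matrices refer to the first $Q$ and last $R$ coordinates. Define

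$$
u=L^{-1}\big((s,\xi)-\mu_t^k\big),\qquad
b=L^{-1}(\hat\mu^k-\mu^k),\qquad
H=L^{-1}(\hat\Sigma^k-\Sigma^k)L^{-\top}.
$$

Differentiate the Gaussian log density, using $\partial_t\Sigma^{-1}=-\Sigma^{-1}(\partial_t\Sigma)\Sigma^{-1}$ and $\partial_t\log\det\Sigma=\operatorname{tr}(\Sigma^{-1}\partial_t\Sigma)$. The result is

$$
\partial_t\log g_t=U+V,\qquad U=b^\top u,\qquad V=\tfrac12\big(u^\top Hu-\operatorname{tr}H\big).
$$

Because $L$ is lower triangular, $u_1=L_{11}^{-1}\big(s-(\mu_t^k)_1\big)$ does not depend on $\xi$, and $u_2$ is an invertible affine function of $\xi$. As $g_t(k,\xi)$ is proportional to $e^{-\|u\|^2/2}$, it follows that $u_2\sim\mathbb N(0,I)$ given $k$. Both $LL^\top$ and its leading block $L_{11}L_{11}^\top$ are at least $\alpha I$, so

$$
\|u_1\|^2\le\theta,\qquad \|b\|^2\le\epsilon_\mu^2/\alpha,\qquad \|H\|\le\epsilon_\Sigma/\alpha. \tag{4}
$$

For the linear form, this gives

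$$
\mathbb E_t[U^2\mid k]=(b_1^\top u_1)^2+\|b_2\|^2\le\max\{\theta,1\}\|b\|^2\le A_\mu^2\epsilon_\mu^2. \tag{5}
$$

For the quadratic form, write

$$
2V=\big(u_1^\top H_{11}u_1-\operatorname{tr}H_{11}\big)+2u_2^\top H_{21}u_1+\big(u_2^\top H_{22}u_2-\operatorname{tr}H_{22}\big).
$$

Given $k$, the first term is constant, the second is odd in $u_2$, and the third is even with mean zero. The three terms are therefore orthogonal. Diagonalizing $H_{22}$ shows that the third has variance $2\operatorname{tr}(H_{22}^2)\le2R\|H\|^2$. Consequently,

$$
\mathbb E_t[V^2\mid k]\le\tfrac14\|H\|^2\big((\theta+Q)^2+4\theta+2R\big)\le A_\Sigma^2\epsilon_\Sigma^2. \tag{6}
$$

*(iii) Integration.* The path is a compact set of nondegenerate Gaussian parameters. Hence $g_t$ and $|\partial_tg_t|$ are at most $Ce^{-c\|\xi\|^2}$ for some $C,c>0$ independent of $t$, and we may differentiate under the integral sign. The quotient rule, applied to $J_t=\sum_k\int\ell g_t\,d\xi\big/\sum_k\int g_t\,d\xi$, gives

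$$
\frac{dJ_t}{dt}
=\mathbb E_t[\ell\,\partial_t\log g_t]-\mathbb E_t[\ell]\,\mathbb E_t[\partial_t\log g_t]
=\operatorname{Cov}_t(\ell,U)+\operatorname{Cov}_t(\ell,V). \tag{7}
$$

Average (5) and (6) over $k$ and apply the Cauchy–Schwarz inequality to obtain $|dJ_t/dt|\le\bar\ell(A_\mu\epsilon_\mu+A_\Sigma\epsilon_\Sigma)$. Integrating over $[0,1]$ and adding (3) proves (1). ∎

**Proof of Theorem 2.** *(a)* Since $Q,R\ge1$, we have

$$
(\theta+Q)^2+4\theta+2R\le(\theta+Q)^2+4R(\theta+Q)\le\big(2(\theta+Q)+R\big)^2,
$$

and so $A_\Sigma\le(\theta+Q+R/2)/\alpha$. Dropping nonnegative terms from $B(\nu)$ and using $\beta\ge\alpha$ gives

$$
B(\nu)\ge2\rho+\Lambda\epsilon_\mu+\frac{\theta+Q+R/2}{\alpha}\,\epsilon_\Sigma
\ge2\rho+\Lambda\epsilon_\mu+A_\Sigma\epsilon_\Sigma .
$$

It thus suffices to prove (1) with $\Lambda$ in place of $A_\mu$. If $\gamma=0$, all means vanish and we apply Theorem 1 with $\epsilon_\mu=0$. If $\Lambda\ge1/\sqrt\alpha$, then $A_\mu=\max\{r/\alpha,1/\sqrt\alpha\}\le\Lambda$, and Theorem 1 again applies. This already proves the corrected theorem.

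To reach the exact threshold $\Lambda\ge\sqrt{2/(\pi\alpha)}$, we bound $\operatorname{Cov}_t(\ell,U)$ by a first moment. Let $Z\sim\mathbb N(0,1)$ and $h(m)=\mathbb E|m+Z|$. The function $h$ is even, with $h(0)^2=2/\pi$. For $m\ge0$, we have $h(m)\le1+m$ and $h'(m)=\mathbb P(|Z|\le m)\le\min\{m,1\}$, so $(h^2)'(m)\le4m$. Integrating and rescaling yields

$$
\big(\mathbb E|m+\sigma Z|\big)^2\le2m^2+\tfrac2\pi\sigma^2\qquad\forall m\in\mathbb R,\ \sigma\ge0. \tag{8}
$$

Given $k$, the variable $U$ is normal with mean $b_1^\top u_1$ and variance $\|b_2\|^2$. By Jensen's inequality, (8), and (4),

$$
\begin{aligned}
\big(\mathbb E_t|U-\mathbb E_tU|\big)^2
&\le2\operatorname{Var}_t(b_1^\top u_1)+\tfrac2\pi\,\mathbb E_t\|b_2\|^2\\
&\le\mathbb E_t\Big[2\theta\|b_1\|^2+\tfrac2\pi\|b_2\|^2\Big]
\le\max\Big\{\frac{2r^2}{\alpha^2},\frac{2}{\pi\alpha}\Big\}\epsilon_\mu^2
\le\Lambda^2\epsilon_\mu^2 .
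\end{aligned}
$$

Hence $|\operatorname{Cov}_t(\ell,U)|\le\bar\ell\,\mathbb E_t|U-\mathbb E_tU|\le\bar\ell\Lambda\epsilon_\mu$. Using this in (7) gives (1) with $\Lambda$ in place of $A_\mu$.

*(b)* Here $\gamma>0$ and $\Lambda<\sqrt{2/(\pi\alpha)}$. Let $0<\epsilon\le\gamma$, and let $e_1$ be the first coordinate vector of $\mathbb R^R$. For every $k$, take

$$
p^k=\hat p^k=1/K,\qquad \Sigma^k=\hat\Sigma^k=\alpha I,\qquad \mu^k=0,\qquad \hat\mu^k=(0,\epsilon e_1),
$$

and let $\ell(x,\xi)=\bar\ell\operatorname{sign}(e_1^\top\xi)$. The hypotheses hold with $\epsilon_\mu=\epsilon$ and $\epsilon_p=\epsilon_\Sigma=0$. The two conditional laws are $\mathbb N(0,\alpha I)$ and $\mathbb N(\epsilon e_1,\alpha I)$, so

$$
|J-\hat J|=\bar\ell\;\mathbb P\big(|Z|\le\epsilon/\sqrt\alpha\big)=\bar\ell\sqrt{\frac{2}{\pi\alpha}}\;\epsilon+o(\epsilon).
$$

The right-hand side of (2) equals $\bar\ell\Lambda\epsilon+o(\epsilon)$, which is strictly smaller for all sufficiently small $\epsilon$. ∎
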